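# A short proof of the dimension-free guarantees for Schatten-family methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zhang and He proved dimension-free stationarity bounds for momentum methods that use a ball oracle or a regularization oracle, in a Schatten norm or a mixed multi-block norm. We derive all four of their convergence theorems from two short lemmas, with the same hypotheses and parameters and with smaller constants. The first lemma is deterministic, holds in every norm, and reduces both oracles to one scalar quadratic inequality. The second bounds the noise one row at a time, so no weighted trace inequality or matrix martingale inequality is needed.

## 1 Introduction

Optimizers such as signSGD [2] and Muon [7] follow steepest-descent directions in a non-Euclidean norm. Their stochastic analysis is harder than that of SGD, because the squared dual norm of a sum of errors cannot be expanded. Comparison with the Frobenius norm avoids this difficulty at the price of a dimension factor.

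Ma, Zhang and He [11] obtained bounds without that factor for their *Schattor* family. In its general form, the family addresses

$$
\min\ f(X),\qquad X\in\mathbb R^{m_1\times n_1}\times\cdots\times\mathbb R^{m_J\times n_J},
$$

with a Schatten norm on each block and a covariance bound on the gradient noise. Their main result is an $O(K^{-1/4})$ stationarity rate after $K$ iterations. It is stated for two oracles, first for one block [11, Theorems 1 and 2] and then for several [11, Theorems 3 and 4]. The two multi-block theorems rest on eight lemmas, with a separate chain of estimates for each oracle.

Two observations shorten the argument.

**(i) Take norms over the whole run.** The ball oracle takes steps of constant length, and the regularization oracle takes steps of length proportional to the dual norm of the momentum. These are the equality cases of Hölder's inequality in the iteration index, with exponents $1$ and $2$. When the run is measured in the matching sequence norm, both methods obey the same scalar inequality. The lag of the momentum is then bounded by a triangle inequality, without solving its recursion.

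**(ii) Pass to rows before taking expectations.** For $q\le2$, the Schatten-$q$ norm is at most the $\ell_q$-norm of the row lengths in any orthonormal basis. Each row of the noise is a Euclidean vector, so its square can be expanded. In the eigenbasis of the covariance bound, the row estimates combine to exactly the noise level used in [11].

**Contributions.**

- We prove [11, Theorems 1–4] for every admissible exponent, batch size and horizon. The constants $(6,8,2)$ for the ball oracle become $(5,3,2)$. The constants $(67,67)$ for the regularization oracle become $(36,18)$.
- Lemma 1 treats both oracles in one calculation. It removes the separate descent lemmas and unrolled error formulas of [11]. For the regularization oracle, it also removes the weighted Jensen step, the double summation, and the cancellation against squared step lengths.
- Lemma 2 dispenses with the weighted trace inequality and the matrix martingale bounds [11, Lemmas 3, 4 and 11]. There is no auxiliary matrix $(VV^T+\varepsilon I)^{1-q/2}$ to choose and no limit in $\varepsilon$ to take.

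The tools are classical, and Appendix A credits the earlier arguments on which we draw.

**Organization.** Sections 2 and 3 fix notation and record the one property of the oracles that we use. Section 4 states the deterministic lemma, and Section 5 states the noise lemma and the convergence results. Section 6 contains the proofs.

## 2 Notation and preliminaries

Let $\mathcal E$ be a finite-dimensional inner product space with a norm $\|\cdot\|$ and dual norm $\|Y\|_*=\max_{\|X\|\le1}\langle Y,X\rangle$. For vectors, $|\cdot|$ is the Euclidean length and $\|\cdot\|_q$ is the $\ell_q$-norm. For matrices, $\|\cdot\|_{S_q}$ is the $\ell_q$-norm of the singular values.

In the multi-block setting, $\mathcal E=\prod_{j=1}^J\mathbb R^{m_j\times n_j}$ carries the trace inner product, and $[X]_j$ is the $j$th block of $X$. Fix weights $L_j>0$ and exponents $q_j,\beta\in[1,2]$, with conjugates $p_j,\alpha\in[2,\infty]$. The mixed norms of [11] are the dual pair

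$$
\|X\|=\Big\|\big(L_j^{1/2}\|[X]_j\|_{S_{p_j}}\big)_{j=1}^J\Big\|_\alpha,
\qquad
\|Y\|_*=\Big\|\big(L_j^{-1/2}\|[Y]_j\|_{S_{q_j}}\big)_{j=1}^J\Big\|_\beta .
\tag{1}
$$

The horizon $K\ge1$ is fixed. For $s\in\{1,2\}$ and a sequence $Y=(Y_0,\dots,Y_{K-1})$ in $\mathcal E$, put

$$
\mathsf A_s(Y)=\Big(\frac1K\sum_{k=0}^{K-1}\|Y_k\|_*^s\Big)^{1/s}.
$$

This is a norm on sequences. For real sequences we use the same notation, with absolute values in place of $\|\cdot\|_*$.

## 3 Oracles

Given $M\in\mathcal E$ and $\eta>0$, each oracle returns a step $D$, to which we attach a radius $r$:

$$
\begin{aligned}
&\text{ball oracle:}&& D\in\operatorname*{arg\,min}_{\|Z\|\le\eta}\ \langle M,Z\rangle, && r=\eta;\\
&\text{regularization oracle:}&& D\in\operatorname*{arg\,min}_{Z\in\mathcal E}\Big\{\langle M,Z\rangle+\frac{\|Z\|^2}{2\eta}\Big\}, && r=\eta\|M\|_* .
\end{aligned}
$$

The minimum of $\langle M,Z\rangle$ on the sphere $\|Z\|=t$ is $-t\|M\|_*$. Minimizing over $t$ shows that every output of either oracle satisfies

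$$
\|D\|\le r,\qquad \langle M,D\rangle=-r\|M\|_* .
\tag{2}
$$

## 4 Momentum methods in an arbitrary norm

Nothing in this section involves matrices or probability.

**Assumption 1.** The function $f:\mathcal E\to\mathbb R$ is differentiable and bounded below by $f_{\rm low}\in\mathbb R$, and

$$
\|\nabla f(X)-\nabla f(Y)\|_*\le\|X-Y\|\qquad\forall X,Y\in\mathcal E .
$$

As in the multi-block setting of [11], the Lipschitz constant is absorbed into the norm.

**Algorithm 1.** Choose an oracle, a point $X_0$, and parameters $\theta\in(0,1]$ and $\eta>0$. For $k=0,\dots,K-1$:

1. Receive an estimate $\bar G_k$ of $g_k:=\nabla f(X_k)$.
2. Set $M_0=\bar G_0$ if $k=0$, and $M_k=(1-\theta)M_{k-1}+\theta\bar G_k$ otherwise.
3. Call the oracle at $M_k$ to obtain a step $D_k$ with radius $r_k$, and set $X_{k+1}=X_k+D_k$.

Write $\Delta=f(X_0)-f_{\rm low}$. Define the *averaged noise* by applying the momentum recursion to the errors:

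$$
N_0=\bar G_0-g_0,\qquad N_k=(1-\theta)N_{k-1}+\theta(\bar G_k-g_k).
\tag{3}
$$

Our first lemma, proved in Section 6.1, bounds the gradients in terms of $\Delta$ and this sequence.

**Lemma 1.** *Let Assumption 1 hold, and let $\theta\in(0,1]$ and the estimates $\bar G_k$ be arbitrary. Consider either*

- *$s=1$ and the ball oracle, with $\Delta>0$ and $\eta=\sqrt{\Delta\theta/K}$; or*
- *$s=2$ and the regularization oracle, with $\eta=\theta/4$.*

*Then*

$$
\mathsf A_s(g)\le3\sqrt{\frac{\Delta}{\theta K}}+(s+1)\,\mathsf A_s(N).
$$

## 5 Schatten-family methods

We now use the norms (1) and the mini-batch estimates

$$
\bar G_k=\frac1B\sum_{i=1}^BG(X_k;\xi_{k,i}),
$$

where the $\xi_{k,i}$ are independent copies of a random variable $\xi$. The point $X_0$ is deterministic, and ties in the oracle are broken by any measurable rule based on the samples drawn so far. With these choices, Algorithm 1 is [11, Algorithms 3 and 4].

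**Assumption 2.** There are matrices $V_j\in\mathbb R^{m_j\times m_j}$ such that, at every $X$, the error $W=G(X;\xi)-\nabla f(X)$ satisfies

$$
\mathbb E[W]=0,\qquad \mathbb E\big[[W]_j[W]_j^T\big]\preceq V_jV_j^T\quad(j=1,\dots,J).
$$

Assumptions 1 and 2 together are the hypotheses of [11, Theorems 3 and 4]. The noise level in those theorems is

$$
\sigma=\frac1{\sqrt B}\Big\|\big(L_j^{-1/2}\|V_j\|_{S_{q_j}}\big)_{j=1}^J\Big\|_\beta .
$$

All results of this section are proved in Section 6.2.

### 5.1 Noise moment inequality

The form of the norms (1) matters only in the following estimate.

**Lemma 2.** *Under Assumption 2, for either oracle and every $0\le k<K$,*

$$
\mathbb E\|N_k\|_*^2\le\big((1-\theta)^{2k}+\theta\big)\sigma^2 .
$$

### 5.2 Multi-block problems

The two lemmas give the main theorem. When $\sigma=0$, both formulas for $\theta$ below are read as $\theta=1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold for the norms (1), and let $K,B\ge1$.*

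*(i) Suppose $\Delta>0$, and run Algorithm 1 with the ball oracle and*

$$
\theta=\min\Big\{\frac1\sigma\sqrt{\frac\Delta K},\,1\Big\},\qquad \eta=\sqrt{\frac{\Delta\theta}K}.
$$

*Then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X_k)\|_*
\le5\sqrt\sigma\Big(\frac\Delta K\Big)^{1/4}+3\sqrt{\frac\Delta K}+\frac{2\sigma^2}{\sqrt{\Delta K}} .
\tag{4}
$$

*(ii) Run Algorithm 1 with the regularization oracle and*

$$
\theta=\min\Big\{\frac1\sigma\sqrt{\frac{\Delta+\sigma^2}K},\,1\Big\},\qquad \eta=\frac\theta4 .
$$

*Then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X_k)\|_*^2
\le36\sqrt{\frac{\sigma^2(\Delta+\sigma^2)}K}+18\,\frac{\Delta+\sigma^2}K .
\tag{5}
$$

Parts (i) and (ii) imply Theorems 3 and 4 of [11], respectively, by termwise comparison.

### 5.3 Single-block problems

Theorems 1 and 2 of [11] follow by rescaling.

**Corollary 1.** *Let $q\in[1,2]$ have conjugate $p$, and let $L>0$. Let $f:\mathbb R^{m\times n}\to\mathbb R$ be differentiable and bounded below by $f_{\rm low}$, with*

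$$
\|\nabla f(X)-\nabla f(Y)\|_{S_q}\le L\|X-Y\|_{S_p}\qquad\forall X,Y.
$$

*Suppose that Assumption 2 holds with one matrix $V$, and run Algorithm 1 in the norm $\|\cdot\|_{S_p}$. Then Theorem 1 holds with two changes:*

- *In the formulas for $\theta$ and in (4) and (5), replace $(\|\cdot\|_*,\sigma,\Delta)$ by $(\|\cdot\|_{S_q},\|V\|_{S_q}/\sqrt B,L\Delta)$.*
- *Use $\eta=\sqrt{\Delta\theta/(LK)}$ in (i) and $\eta=\theta/(4L)$ in (ii).*

**Remark.** The proof uses the covariance bound only along one fixed orthonormal basis $(u_{ji})_i$ for each block. It is therefore enough that, at every $X$, the error has mean zero and satisfies $\mathbb E|[W]_j^Tu_{ji}|^2\le v_{ji}^2$. All the results then hold with $\|(v_{ji})_i\|_{q_j}$ in place of $\|V_j\|_{S_{q_j}}$.

## 6 Proof of the main results

### 6.1 Proof of the result in Section 4

**Proof of Lemma 1.** Put $\mu=\mathsf A_s(M)$, $\nu=\mathsf A_s(N)$ and $R=\mathsf A_s(r)$. In both cases $R=\mathsf A_2(r)$, and every sequence $Y$ satisfies

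$$
\frac1K\sum_{k=0}^{K-1}r_k\|Y_k\|_*\le R\,\mathsf A_s(Y),\qquad\text{with equality for }Y=M.
\tag{6}
$$

For $s=1$, this holds because $r_k$ is constant. For $s=2$, it is the Cauchy–Schwarz inequality, and equality holds for $Y=M$ because $r_k=\eta\|M_k\|_*$.

Consider the lag $H_k=M_k-g_k-N_k$. Subtracting (3) from the momentum recursion gives

$$
H_0=0,\qquad H_k=(1-\theta)(H_{k-1}+g_{k-1}-g_k).
$$

By Assumption 1 and (2), $\|g_{k-1}-g_k\|_*\le r_{k-1}$. Shifting a sequence one place to the right, with a zero inserted at the front, does not increase $\mathsf A_s$. The triangle inequality therefore gives $\mathsf A_s(H)\le(1-\theta)(\mathsf A_s(H)+R)$. Hence

$$
\mathsf A_s(M-g)\le\nu+\mathsf A_s(H)\le\nu+\frac R\theta-R .
\tag{7}
$$

By the mean value theorem, Assumption 1 and (2),

$$
f(X_{k+1})-f(X_k)\le\langle g_k,D_k\rangle+r_k^2
\le-r_k\|M_k\|_*+r_k\|M_k-g_k\|_*+r_k^2 .
$$

Average over $k$ and apply (6) and (7) to get

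$$
R\mu\le\frac\Delta K+R\,\mathsf A_s(M-g)+R^2\le\frac\Delta K+R\nu+\frac{R^2}\theta .
$$

Set $\rho=R/\theta$ and $\delta=\sqrt{\Delta/(\theta K)}$. The last inequality and (7) yield, respectively,

$$
\rho\mu\le\delta^2+\rho\nu+\rho^2
\qquad\text{and}\qquad
\mathsf A_s(g)\le\mu+\nu+\rho .
\tag{8}
$$

For the ball oracle, $\rho=\delta>0$. Thus (8) gives $\mu\le2\delta+\nu$, and so $\mathsf A_1(g)\le3\delta+2\nu$.

For the regularization oracle, $\mu=4\rho$. Thus (8) gives $3\rho^2\le\delta^2+\rho\nu$, and so

$$
\rho\le\frac{\nu+\sqrt{\nu^2+12\delta^2}}6\le\frac\nu3+\frac\delta{\sqrt3},
\qquad
\mathsf A_2(g)\le5\rho+\nu\le3\delta+3\nu. \qquad\square
$$

### 6.2 Proof of the results in Section 5

**Proof of Lemma 2.** We first verify two classical facts for $q\in[1,2]$.

For any $Z\in\mathbb R^{m\times n}$ and any orthonormal basis $(u_i)$ of $\mathbb R^m$,

$$
\|Z\|_{S_q}\le\big\|(|Z^Tu_i|)_i\big\|_q .
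\tag{9}
$$

To see this, write $ZZ^T=\sum_l\lambda_lw_lw_l^T$, where $(w_l)$ is an orthonormal basis. Concavity of $t\mapsto t^{q/2}$ gives

$$
|Z^Tu_i|^q=\Big(\sum_l\lambda_l\langle u_i,w_l\rangle^2\Big)^{q/2}\ge\sum_l\lambda_l^{q/2}\langle u_i,w_l\rangle^2,
$$

and summing over $i$ gives (9).

For a random vector $Y$ and a deterministic vector $v$,

$$
\mathbb E\,Y_i^2\le v_i^2\ \text{ for all } i
\quad\Longrightarrow\quad
\mathbb E\|Y\|_q^2\le\|v\|_q^2 .
\tag{10}
$$

Indeed, the triangle inequality in $L^{2/q}$, applied to $\sum_i|Y_i|^q$, reads $(\mathbb E\|Y\|_q^2)^{q/2}\le\sum_i(\mathbb E\,Y_i^2)^{q/2}$.

Now fix a block $j$ and a unit vector $u\in\mathbb R^{m_j}$, and put

$$
y_k=[N_k]_j^Tu,\qquad z_k=[\bar G_k-g_k]_j^Tu .
$$

Given the samples drawn before iteration $k$, the vector $z_k$ is an average of $B$ independent centered vectors. By Assumption 2, each has second moment at most $|V_j^Tu|^2$. Hence $\mathbb E|z_k|^2\le|V_j^Tu|^2/B$, and $\mathbb E\langle y_{k-1},z_k\rangle=0$ for $k\ge1$. By (3), we have $y_0=z_0$ and

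$$
\mathbb E|y_k|^2=(1-\theta)^2\,\mathbb E|y_{k-1}|^2+\theta^2\,\mathbb E|z_k|^2 .
$$

The numbers $c_k=(1-\theta)^{2k}+\theta$ satisfy $c_0\ge1$ and $(1-\theta)^2c_{k-1}+\theta^2\le c_k$. Induction therefore gives

$$
\mathbb E\big|[N_k]_j^Tu\big|^2\le\frac{c_k}B\,|V_j^Tu|^2 .
$$

Let $u$ run through an orthonormal eigenbasis of $V_jV_j^T$. The numbers $|V_j^Tu|$ are then the singular values of $V_j$, so (9) and (10) give

$$
\mathbb E\|[N_k]_j\|_{S_{q_j}}^2\le\frac{c_k}B\,\|V_j\|_{S_{q_j}}^2 .
$$

Multiply by $L_j^{-1}$ and apply (10) across the blocks, with exponent $\beta$. The result is $\mathbb E\|N_k\|_*^2\le c_k\sigma^2$. $\square$

**Proof of Theorem 1.** By Lemma 2 and the Cauchy–Schwarz inequality, $\mathbb E\|N_k\|_*\le\big((1-\theta)^k+\sqrt\theta\big)\sigma$. Averaging this bound and Lemma 2 over $k$ gives

$$
\mathbb E[\mathsf A_1(N)]\le\sigma\Big(\frac1{\theta K}+\sqrt\theta\Big),
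\qquad
\mathbb E[\mathsf A_2(N)^2]\le\sigma^2\Big(\frac1{\theta K}+\theta\Big).
\tag{11}
$$

(i) Let $a=\sqrt{\Delta/K}$. Lemma 1 holds on every sample path, so (11) yields

$$
\mathbb E[\mathsf A_1(g)]\le\frac{3a}{\sqrt\theta}+2\sigma\sqrt\theta+\frac{2\sigma}{\theta K}.
$$

If $\sigma>a$, then $\theta=a/\sigma$ and the right side equals $5\sqrt{\sigma a}+2\sigma^2/(aK)$. Otherwise $\theta=1$, and it is at most $3a+4\sigma\le3a+4\sqrt{\sigma a}$. This proves (4).

(ii) Let $b=\sqrt{(\Delta+\sigma^2)/K}$. Square the bound of Lemma 1, and use $(x+y)^2\le2x^2+2y^2$ and (11):

$$
\mathbb E[\mathsf A_2(g)^2]\le18\Big(\frac\Delta{\theta K}+\mathbb E[\mathsf A_2(N)^2]\Big)\le18\Big(\frac{b^2}\theta+\theta\sigma^2\Big).
$$

If $\sigma>b$, then $\theta=b/\sigma$ and the right side equals $36\sigma b$. Otherwise $\theta=1$, and it is at most $18b^2+18\sigma b$. This proves (5). $\square$

**Proof of Corollary 1.** Apply Theorem 1 with $J=1$ and $L_1=L$, so that

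$$
\|\cdot\|=L^{1/2}\|\cdot\|_{S_p},\qquad \|\cdot\|_*=L^{-1/2}\|\cdot\|_{S_q},\qquad L^{1/2}\sigma=\|V\|_{S_q}/\sqrt B .
$$

Rewriting the oracles in the norm $\|\cdot\|_{S_p}$ turns $\eta$ into $L^{-1/2}\eta$ for the ball oracle and into $\eta/L$ for the regularization oracle. These are the stated step sizes.

The substitution $(\sigma,\Delta)\mapsto(L^{1/2}\sigma,L\Delta)$ leaves both choices of $\theta$ unchanged. It multiplies the right sides of (4) and (5) by $L^{1/2}$ and $L$, respectively. Replacing $\|\cdot\|_*$ by $\|\cdot\|_{S_q}$ multiplies the left sides by the same factors. $\square$

## Appendix A. Related works

The algorithms, hypotheses, parameter choices and rates are due to Ma, Zhang and He [11]. Theirs is the only earlier proof we know that covers both oracles and all the mixed norms (1). They adopt the covariance assumption used by An et al. [1], and their weighted trace inequality extends a lemma of that paper.

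The splitting of the momentum error into noise and lag is standard; see Cutkosky and Mehta [5] and Liu, Gao and Yin [10]. Kovalev [8] and Pethick et al. [12] analyze the ball oracle in arbitrary norms, with a norm-equivalence factor in the noise term. For the ball oracle, Lemma 1 is essentially the deterministic part of the argument in [5, 8]. What it adds is that, through (6) and (7), the same calculation handles the regularization oracle. Bounding a feedback loop by norms of entire sequences is the small-gain idea of control theory [15].

Dimension-free bounds for the ball oracle in particular geometries were obtained by Kovalev and Borodich [9], Xie et al. [13] and Yu et al. [14]. In the matrix case, these works control the noise through weighted Euclidean norms. Hübler, Pethick and Sra [6] use uniform smoothness of the dual norm instead. Their lower bounds, and those of Zhang and Lin [16], show that a nuclear-norm moment bound on the noise is not by itself enough for a dimension-free rate.

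Neither auxiliary fact in Lemma 2 is new. Inequality (9) is a classical comparison between a matrix and its parts (see [3] for inequalities of this type), and it also opens the proof of [11, Lemma 3]. Implication (10) is Minkowski's inequality, which [11, Lemma 11] applies across blocks. Applying it within each block as well is what makes the weight matrix unnecessary. The resulting passage from a covariance bound to a Schatten-norm bound can also be deduced from the concavity of Schatten anti-norms [4]. Working row by row is the matrix counterpart of the coordinate-wise variance argument for signSGD [2].
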